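# Recommitting Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a multi-armed bandit problem in which experimentation and commitment phases alternate on a fixed schedule, the commitments get longer, and the horizon is not announced. The best known guarantee pays for one full commitment to a bad arm. We give an explicit criterion that decides, with the exact constant, which smaller regret rates are attainable. For commitments of lengths $1,2,3,\ldots$ with no experimentation between them, the regret can be made asymptotic to $\sqrt{8T}/(\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots)$ times the sum of the gaps, and the constant cannot be reduced. When a commitment made at time $t$ lasts about $\ell\ln t$ periods, the Lai–Robbins formula holds with each divergence $d$ replaced by $\ell^{-1}\ln(1+\ell d)$.

## 1 Introduction

Many decisions are binding for a while and then come up for review. A software vendor freezes a product until the next release. A buyer signs with one supplier until the contract expires. As a product or a relationship matures, the terms often get longer and the opportunities for small trials disappear. The only way to take a second look at a rejected option is then to adopt it for an entire term.

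Bui, Johari and Mannor [5] introduced the *committing bandit* problem, in which one experimentation phase is followed by one commitment. They close their paper by suggesting a model in which the two phases alternate. We ask the following question about that model: *if the schedule is fixed and the horizon is unknown, how does the length of the commitments determine the regret?* The difficulty is that a bad arm can never be dismissed for good, while each new look at it costs more than the last.

For a single commitment at a time chosen by the decision maker, sharp constants are now known [9, 19]. Logarithmic regret also survives when the decision maker chooses the block lengths [1], and when a prescribed batch may be divided among the arms [11, 18]. Decision epochs that are triggered by the rewards are studied in [10]. The closest work is that of Komiyama, Sato and Nakagawa [13] on *lock-up periods*, in each of which a single arm must be played. They prove a regret bound of $O(\ln T+L_{\max})$, where $L_{\max}$ is the longest period. They also reduce the regret over a given horizon by playing the empirical best arm in the longest periods. That remedy does not settle our question, because when the periods keep growing, each is the longest so far.

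We obtain two main results. The first concerns long commitments (Section 3). Given a schedule and a target regret that is small compared with the current commitment, we compute a number $\rho$. We show that the best attainable multiple of the target is $1/\rho$ times the sum of the gaps. For polynomial and geometric schedules this improves on $O(L_{\max})$ by a product of iterated logarithms. On the doubling schedule, UCB provably misses the resulting rate (Section 5).

The second result concerns commitments of logarithmic length (Section 4). The regret is then logarithmic, and we find its exact constant. To our knowledge neither result was known.

Several of our tools are borrowed. The lower bounds start from the change of measure of Lai and Robbins [14], used as in [4] to show that little exploration forces errors. Forced exploration on a sparse set of dates goes back to Robbins [21]. We place these dates with one random offset, as in systematic sampling [17] and in randomized search and online bidding [6, 12]. Products of iterated logarithms are familiar from unbounded search and universal coding [3, 20].

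## 2 The recommitting bandit problem

There are $K\ge2$ Bernoulli arms. An *instance* is a vector of means $\theta\in(0,1)^K$ with a unique largest entry $\theta^*=\theta_{i^*}$. We write

$$\Delta_i=\theta^*-\theta_i,\qquad \Delta=\min_{i\ne i^*}\Delta_i,\qquad d_i=D(\theta_i\|\theta^*),$$

where $D$ is the Bernoulli Kullback–Leibler divergence. The $s$-th pull of arm $i$ returns $X_{i,s}$. The entries of this table are independent, and $\hat\theta_{i,s}$ is the average of $X_{i,1},\ldots,X_{i,s}$.

A *schedule* consists of integers $0=N_0\le N_1\le\cdots$ and $1\le L_1\le L_2\le\cdots$. Cycle $n$ begins with $N_n-N_{n-1}$ *experimentation periods*, in each of which any arm may be pulled. The algorithm then *commits* to an arm $J_n$ for $L_n$ periods. Cycle $n$ therefore ends at time $T_n=N_n+\sum_{k\le n}L_k$. The algorithm knows the schedule, observes the outcome of every pull, and may randomize. It is not told when the process will stop.

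As in [5], rewards earned during experimentation are multiplied by a factor $\gamma\in[0,1]$. If $I_t$ is the arm pulled at time $t$, the total expected regret after $n$ cycles is

$$R_n(\theta)=\mathbb E_\theta\Bigg[\sum_{\substack{t\le T_n\\ \text{experimentation}}}(\theta^*-\gamma\theta_{I_t})+\sum_{k\le n}L_k\Delta_{J_k}\Bigg].$$

Let $S_i(n)$ be the number of pulls of arm $i$ in the first $n$ cycles, so that $R_n\ge\sum_i\Delta_i\mathbb E[S_i(n)]$. Constants in $O(\cdot)$ may depend on the instance and the schedule.

### 2.1 Recommitting bandit regimes

**Regime 1: Long commitments.** The goal is a regret much smaller than one commitment. A *target* is a positive nondecreasing sequence $G_n\to\infty$ with

$$N_n=o(G_n),\qquad G_n=o(L_n).$$

The first condition makes the scheduled experimentation affordable. No other regularity is required of the schedule or the target.

**Regime 2: Logarithmic commitments.** Here $L_n\sim\ell\ln n$ for some $\ell>0$, and $N_n=o(\ln n)$. Then $\ln T_n\sim\ln n$, and one commitment is comparable to the whole regret of a classical bandit algorithm.

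### 2.2 Known bounds

The first two results are our benchmarks. The third is used in the proofs.

**Result 1** (Lower bound without commitments [14]). *In the classical bandit problem, suppose that an algorithm has regret $O(T^a)$ for every $a>0$ on every instance. Then its regret is at least $\big(\sum_{i\ne i^*}\Delta_i/d_i-o(1)\big)\ln T$.*

**Result 2** (Upper bound with lock-up periods [13]). *Suppose that $T$ rounds are divided into periods of length at most $L_{\max}$, with one arm played per period. Choosing that arm by UCB [2] gives regret $O(\ln T+L_{\max})$.*

**Result 3** (Chernoff–Hoeffding bounds; see [16, Chapter 10]). *For $s\ge1$ and $\epsilon,y>0$,*

$$\mathbb P\big(|\hat\theta_{i,s}-\theta_i|\ge\epsilon\big)\le2e^{-2s\epsilon^2},\qquad \mathbb P\big(\hat\theta_{i,s}<\theta_i,\ sD(\hat\theta_{i,s}\|\theta_i)\ge y\big)\le e^{-y}.$$

For each regime we state a lower bound and then give an algorithm that attains it. The proofs are in the supplementary material that follows the references.

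## 3 Regime 1: Long commitments

Fix a target $G$, put $G_0=0$, and define

$$q_n=\frac{G_n-G_{n-1}}{L_n},\qquad h_n=\ln\frac{T_n}{G_n}.$$

Note that $q_n\to0$ and $h_n\to\infty$. One can read $q_n$ as the probability of a bad commitment that the target allows in cycle $n$. The quantity $h_n$ is the order of the sample size needed to bring the average regret down to $G_n/T_n$. For $C>0$ let

$$W_n(C)=\begin{cases}\displaystyle\sum_{k\le n:\ L_k\ge Ch_n}q_k&\text{if }N_n<Ch_n,\\[2mm] \infty&\text{otherwise,}\end{cases}
\qquad\qquad \rho=\inf_{C>0}\ \liminf_{n\to\infty}W_n(C).$$

Thus $W_n(C)$ totals the allowance over the commitments that are long enough to supply the evidence needed in cycle $n$. It is infinite if experimentation already supplies that evidence. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 1.** *(1)* Lower bound on every instance: *Suppose that $N_n=o(h_n)$. If an algorithm has $R_n=O(G_n)$ on every instance, then on every instance*

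$$\limsup_{n\to\infty}\frac{R_n(\theta)}{G_n}\ge\frac1\rho\sum_i\Delta_i .$$

*In particular, no such algorithm exists if $\rho=0$.*

*(2)* Lower bound on the worst instance: *For every schedule, target and algorithm,*

$$\sup_\theta\ \limsup_{n\to\infty}\frac{R_n(\theta)}{G_n\sum_i\Delta_i}\ge\frac1\rho .$$

The matching algorithm usually commits to the empirical best arm (EBA). Occasionally it *audits* an arm, by committing to it regardless of the data.

To tune it, fix a finite $\rho'$ with $0<\rho'\le\rho$. By the definition of $\rho$, there are positive integers $C_n$, tending to infinity slowly enough that $W_n(C_n)\ge\rho'(1-1/C_n)$ for all $n$. Set

$$\xi_n=\sup_{k\ge n}\Big(\frac1{C_k}+\frac{q_k}{\rho'}\Big),\qquad p_n=\min\Big\{\frac1K,\ (1+2\xi_n)\frac{q_n}{\rho'}\Big\}. \tag{1}$$

---

**Algorithm 1** Audit-EBA

**Input:** The sequence $(p_n)$ of (1), with partial sums $A_n=\sum_{k\le n}p_k$.

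**Initialization:** Draw $U$ uniformly from $[0,1)$.

**In cycle** $n=1,2,\ldots$

1. In the experimentation periods, pull the arms in round robin order, continuing from the previous cycle.
2. If $(A_{n-1},A_n]$ contains a point of $U+i/K+\mathbb Z$ for some arm $i$, commit to $i$. There is at most one such arm.
3. Otherwise commit to an arm with the largest empirical mean. An unsampled arm has empirical mean $0$.

---

**Theorem 2.** *For the **Audit-EBA** algorithm, on every instance,*

$$\lim_{n\to\infty}\frac{R_n(\theta)}{G_n}=\frac1{\rho'}\sum_i\Delta_i .$$

Together the two theorems give, for every schedule and every target,

$$\inf_{\text{algorithms}}\ \sup_\theta\ \limsup_{n\to\infty}\frac{R_n(\theta)}{G_n\sum_i\Delta_i}=\frac1\rho .$$

The targets with $\rho=1$ therefore form the efficient frontier. There are many of them, because an algorithm can move regret from some horizons to others. No divergence appears in the answer, and the regret grows with the gaps, in contrast with Result 1.

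**Remark 1.** *The improvement over Result 2 holds in expectation and cannot hold along sample paths. Suppose that $N_n$ is bounded and that $R_n=o(T_n)$ on every instance. Lemma 1 below gives $\mathbb P(S_i(n)\le s)\to0$ for each $s$ and each $i\ne i^*$. Hence, almost surely, the algorithm loses at least $\Delta L_n$ in infinitely many cycles $n$. A similar obstruction appears in general reinforcement learning [15]. The offset $U$ makes each particular cycle unlikely to be one of these, while still guaranteeing that every audit arrives in time.*

## 4 Regime 2: Logarithmic commitments

In this regime one commitment multiplies the sample size of a bad arm by a constant factor. The divergences now reappear, in an altered form.

**Theorem 3.** *In Regime 2, suppose that an algorithm has $R_n=O(T_n^a)$ for every $a>0$ on every instance. Then on every instance*

$$\limsup_{n\to\infty}\frac{R_n(\theta)}{\ln T_n}\ge\sum_{i\ne i^*}\frac{\ell\,\Delta_i}{\ln(1+\ell d_i)} .$$

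To match this bound, we space the audits of arm $i$ about $\ln(1+\ell d_i)$ apart on the scale $\ln\ln n$, with a uniform offset. The spacing must be estimated without disturbing that uniformity. We therefore estimate it from a deterministic number of early samples. The KL-UCB index [8] protects against a poor estimate. For large $n$ define

$$v_n=\ln\ln n,\qquad s_n=\lceil(\ln n)^{1/3}\rceil,\qquad f_n=\ln n+2v_n,$$

$$\omega_n=\sup_{k:\ v_k\ge v_n/2}\Big|\frac{L_k}{\ell\ln k}-1\Big|,\qquad \eta_n=\sqrt{\omega_n}+\frac1{v_n}.$$

The slack $\eta_n$ decreases to zero.

---

**Algorithm 2** Audit-KL-UCB

**Input:** The schedule, and a large constant $n_0$ depending only on the schedule and $K$.

**Initialization:** Draw $U$ uniformly from $[0,1)$ and set counters $A_1=\cdots=A_K=U$. Use round robin in all experimentation periods and, separately, for the commitments of cycles $n<n_0$.

**In cycle** $n\ge n_0$, let $i$ be the arm with $i\equiv n\pmod K$.

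1. Compute $\hat d=D(\hat\theta_{i,s_n}\|\max_j\hat\theta_{j,s_n})$.
2. Let $r_i(n)$ be the point of $[v_n^{-1/2},v_n^{1/2}]$ nearest to $(1+\eta_n)/\ln(1+\ell\hat d)$.
3. Add $Kr_i(n)/(n\ln n)$ to $A_i$. If $\lfloor A_i\rfloor$ increases, commit to $i$ (an audit).
4. Otherwise commit to an arm $j$ with the largest index $\max\{x\in[0,1]:sD(\hat\theta_{j,s}\|x)\le f_n\}$, where $s$ is the current sample size of arm $j$.

---

**Theorem 4.** *In Regime 2, the **Audit-KL-UCB** algorithm is well defined, and on every instance*

$$\lim_{n\to\infty}\frac{R_n(\theta)}{\ln T_n}=\sum_{i\ne i^*}\frac{\ell\,\Delta_i}{\ln(1+\ell d_i)} .$$

As $\ell\to0$ this becomes the constant of Result 1. For $\ell>0$ we have

$$\frac1d<\frac{\ell}{\ln(1+\ell d)}<\frac1d+\frac\ell2 .$$

So the commitments always raise the constant, but by less than half a commitment per bad arm.

## 5 Examples

Let $\Pi(x)=\ln x\cdot\ln\ln x\cdot\ln\ln\ln x\cdots$, where the product stops before the first factor below $1$. Formally, $\Pi(x)=1$ on $[1,e]$, and $\Pi(x)=\ln x\cdot\Pi(\ln x)$ for $x>e$.

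**Corollary 1.** *Suppose that $N_n=O(\ln n)$. For each schedule below there is a target with $\rho=1$ and the stated asymptotics.*

| Commitment length $L_n\sim$ | Target $G_n\sim$ |
|---|---|
| $\ell(\ln n)^\alpha$, $\alpha>1$ | $\dfrac{1}{\alpha\ln\alpha}\cdot\dfrac{L_n}{\ln\ln T_n}$ |
| $\ell n^\alpha$, $\alpha>0$ | $\dfrac{\alpha+1}{\alpha}\cdot\dfrac{L_n}{\Pi(T_n)}$ |
| $\ell b^n$, $b>1$ | $\dfrac{\ln b}{2}\cdot\dfrac{T_n}{\Pi(T_n)}$ |

*Hence **Audit-EBA** has $R_n\sim G_n\sum_i\Delta_i$, and no algorithm improves this by a fixed factor on all instances. If $N_n=o(\ln n)$, no algorithm with regret $O(G_n)$ on all instances improves the constant on even one of them.*

Taking $L_n=n$ and $N_n=0$ gives the rate $\sqrt{8T}/\Pi(T)$ in the abstract. In each row, Result 2 gives only $O(L_n)$. The next statement shows that a better analysis of UCB would not close the gap.

**Proposition 1.** *Let $K=2$, $N_n=0$ and $L_n=2^n$. Suppose that each arm is tried once, and that $J_n$ then maximizes $\hat\theta_{i,s}+\sqrt{2\ln T_{n-1}/s}$ with $s=S_i(n-1)$. Then on every instance, for every $a>1/2$,*

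$$\limsup_{n\to\infty}\frac{R_n(\theta)}{T_n/(\ln T_n)^a}=\infty .$$

On the same schedule, Audit-EBA has regret $o(T_n/\ln T_n)$.

**Remark 2.** *These large regrets come from not knowing the horizon. Suppose that $N_n=0$, that $L_{n+1}\le bL_n$ for some $b$, and that the horizon $T$ is announced. Run successive elimination [7] with confidence radius $\sqrt{\ln T/s}$, giving each surviving arm one commitment per pass. With probability at least $1-2K/T$, the best arm survives, and arm $i$ is removed once both have more than $16\ln T/\Delta_i^2$ samples. After each pass the surviving sample sizes are within a factor $b^K$ of each other, and another pass multiplies them by at most $1+b^K$. The regret is therefore $O(\ln T)$, even on the doubling schedule.*

## 6 Extensions and future directions

Our results are asymptotic for a fixed instance, and the convergence in Corollary 1 is very slow. Useful finite-time bounds would need a separate analysis.

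We also assumed that commitments never get shorter. Without this assumption, an algorithm can choose between cheap audits whose evidence soon becomes insufficient and expensive audits whose evidence lasts. We do not know a closed-form criterion for that case.

Finally, the length of a commitment might be random and revealed only when it begins. Audit-EBA is tuned to the whole schedule in advance, and it would be interesting to know the value of this foresight.

# Supplementary material

## A Two lemmas

Fix an instance $\theta$, an arm $i\ne i^*$ and a number $x\in(\theta^*,1)$. Let $\lambda$ be the instance obtained by replacing $\theta_i$ with $x$, and let

$$\Lambda_s=\sum_{u\le s}\Big(X_{i,u}\ln\frac{\theta_i}{x}+(1-X_{i,u})\ln\frac{1-\theta_i}{1-x}\Big).$$

**Lemma 1.** *For every algorithm, cycle $n$ and real $y$,*

$$\mathbb P_\theta\big(S_i(n)\le T_n/2,\ \Lambda_{S_i(n)}\le y\big)\le\frac{2e^yR_n(\lambda)}{(x-\theta^*)T_n}.$$

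*Proof.* On histories up to time $T_n$, the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_\lambda$ is $\exp\Lambda_{S_i(n)}$. The left side is therefore at most $e^y\,\mathbb P_\lambda(S_i(n)\le T_n/2)$. Under $\lambda$, each pull of an arm other than $i$ costs at least $x-\theta^*$. Markov's inequality finishes the proof. ∎

**Lemma 2.** *Let $m<n$, and suppose that $R_k\le\kappa H_k$ for $m<k\le n$. Then*

$$\sum_{k=m+1}^n\mathbb E[\Delta_{J_k}]\le\kappa\Big(\frac{H_m}{L_{m+1}}+\sum_{k=m+1}^n\frac{H_k-H_{k-1}}{L_k}\Big).$$

*Proof.* We have $L_k\mathbb E[\Delta_{J_k}]\le R_k-R_{k-1}$ and $R_m\ge0$. Summation by parts bounds the left side by

$$\frac{R_n}{L_n}+\sum_{k=m+1}^{n-1}R_k\Big(\frac1{L_k}-\frac1{L_{k+1}}\Big).$$

All coefficients are nonnegative. Replace $R_k$ by $\kappa H_k$ and sum by parts again. ∎

## B Proof of Theorem 1

In both parts we may assume that $\rho<\infty$ and that $R_n=O(G_n)$ on every instance. Fix $C$ with $\rho_C:=\liminf_nW_n(C)<\infty$. Let $n\to\infty$ along a subsequence on which $W_n(C)$ is finite and tends to $\rho_C$. On this subsequence $N_n<Ch_n$.

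Given $\theta$ and $x\in(\theta^*,1)$, let $B>0$ be the largest absolute value that one increment of $\Lambda$ can take, over all $i\ne i^*$. For part (1), let $\theta$ and $x$ be arbitrary. For part (2), take $x$ and all entries of $\theta$ so close to $1/2$ that $B\le1/(4C)$. In either case, eventually

$$N_n\le\frac{h_n}{4B}. \tag{2}$$

*Each bad arm needs many samples.* Fix $i\ne i^*$. For large $n$, the event $S_i(n)\le h_n/(2B)$ implies both $S_i(n)\le T_n/2$ and $\Lambda_{S_i(n)}\le h_n/2$. Since $R_n(\lambda)/T_n=O(e^{-h_n})$, Lemma 1 gives

$$\mathbb P_\theta\Big(S_i(n)\le\frac{h_n}{2B}\Big)=O(e^{-h_n/2})\to0. \tag{3}$$

*Short commitments do not supply them.* Let $m=m(n)$ be the largest index $m\le n$ with $L_m<Ch_n$. Then $m\to\infty$. The expected number of pulls of $i$ in the first $m$ commitments is at most

$$R_m/\Delta_i=O(G_m)=o(L_m)=o(h_n).$$

By Markov's inequality, this number is at most $h_n/(4B)$ with probability tending to one. Together with (2) and (3), this shows that with probability tending to one, $J_k=i$ for some $k\in(m,n]$. In particular $m<n$ eventually, and

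$$\sum_{k=m+1}^n\mathbb E[\Delta_{J_k}]\ge\sum_i\Delta_i-o(1). \tag{4}$$

*The target limits the long commitments.* Take any $\kappa>\limsup_kR_k(\theta)/G_k$. By Lemma 2 with $H=G$, the left side of (4) is eventually at most

$$\kappa\big(G_m/L_{m+1}+W_n(C)\big)=\kappa\rho_C+o(1).$$

Thus $\limsup_kR_k(\theta)/G_k\ge\sum_i\Delta_i/\rho_C$. Taking the supremum over $C$ proves both parts, since in part (1) the instance does not depend on $C$. ∎

## C Proof of Theorem 2

*Sample sizes.* We claim that for all large $n$ and every value of $U$, each arm has at least $u_n=\lfloor C_nh_n/K\rfloor$ samples when $J_n$ is chosen. If $N_n\ge C_nh_n$, experimentation provides them.

Otherwise let $\mathcal I=\{k<n:L_k\ge C_nh_n\}$. By the choice of $C_n$,

$$\sum_{k\in\mathcal I}\frac{q_k}{\rho'}\ge1-\frac1{C_n}-\frac{q_n}{\rho'}\ge1-\xi_n .$$

The set $\mathcal I$ is an interval of integers whose smallest element tends to infinity. So the cap $1/K$ in (1) is eventually inactive on $\mathcal I$. Since $\xi_k$ decreases to zero, for large $n$ we get

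$$\sum_{k\in\mathcal I}p_k\ge(1+2\xi_n)(1-\xi_n)\ge1 .$$

The intervals $(A_{k-1},A_k]$ with $k\in\mathcal I$ thus form a half-open interval of length at least one, which meets every set $U+i/K+\mathbb Z$. Each arm is therefore audited in some cycle of $\mathcal I$, and receives at least $C_nh_n$ samples there. This proves the claim.

*Errors of EBA.* A suboptimal arm can be the empirical best in cycle $n$ only if $|\hat\theta_{j,s}-\theta_j|\ge\Delta/2$ for some $j$ and some $s\ge u_n$. By Result 3 and a union bound, this has probability $O(e^{-u_n\Delta^2/2})$. Since $C_n\to\infty$, this probability is eventually at most $e^{-2h_n}=(G_n/T_n)^2$.

Given $\epsilon>0$, choose $k_0$ beyond which this bound holds and $G_k/T_k\le\epsilon$. As $L_k\le T_k-T_{k-1}$,

$$\sum_{k_0<k\le n}L_k\Big(\frac{G_k}{T_k}\Big)^2\le\int_0^\infty\min\{\epsilon,G_n/t\}^2\,dt=2\epsilon G_n .$$

The errors of EBA therefore cost $o(G_n)$.

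*Remaining costs.* Experimentation costs at most $N_n=o(G_n)$. Each arm is audited in cycle $k$ with probability exactly $p_k$. The audits therefore cost

$$\sum_i\Delta_i\sum_{k\le n}L_kp_k=(1+o(1))\,\frac{G_n}{\rho'}\sum_i\Delta_i .\qquad∎$$

## D Proof of Theorem 3

Fix $i\ne i^*$. Let $M_i(n)$ be the number of commitments to $i$ in the first $n$ cycles, and let $Z(n)$ be their total length. Choose $0<\beta<\beta'<1/d_i$. Then choose $x\in(\theta^*,1)$ and $c$ such that $\beta'D(\theta_i\|x)<c<1$.

By Lemma 1,

$$\mathbb P_\theta\big(S_i(n)\le\beta'\ln n,\ \Lambda_{S_i(n)}\le c\ln n\big)\le n^{c-1+o(1)},$$

which is summable along $n=2^j$. By the strong law of large numbers, almost surely $\max_{s\le\beta'\ln n}\Lambda_s\le c\ln n$ for all large $n$. The Borel–Cantelli lemma now gives $S_i(2^j)>\beta'\ln2^j$ for all large $j$, almost surely. Since $S_i$ is nondecreasing and $N_n=o(\ln n)$, it follows that $Z(n-1)\ge\beta\ln n$ for all large $n$.

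Fix $\ell'>\ell$. After some almost surely finite cycle $n_1$, each commitment to $i$ multiplies $Z$ by at most $1+\ell'/\beta$. Hence for $n\ge n_1$,

$$\beta\ln n\le Z(n)\le Z(n_1)\,(1+\ell'/\beta)^{M_i(n)} .$$

Take logarithms, and let $\beta\uparrow1/d_i$ and $\ell'\downarrow\ell$ along sequences. We obtain $\liminf_nM_i(n)/\ln\ln n\ge1/\ln(1+\ell d_i)$ almost surely. Fatou's lemma gives

$$\sum_{k\le n}\mathbb E[\Delta_{J_k}]\ge\Big(\sum_{i\ne i^*}\frac{\Delta_i}{\ln(1+\ell d_i)}-o(1)\Big)\ln\ln n .$$

Now suppose that $R_k\le\kappa\ln k$ for all large $k$. Lemma 2, with $H_k=\ln k$ and a fixed large $m$, bounds the left side by $(\kappa/\ell+o(1))\ln\ln n$. Comparing the two bounds and using $\ln T_n\sim\ln n$ proves the theorem. ∎

## E Proof of Theorem 4

Write $v_z=\ln\ln z$ for real $z$ as well. Comparison with an integral gives, for $3\le z<n$ and each arm $i$,

$$\sum_{z\le k<n,\ k\equiv i\ (\mathrm{mod}\ K)}\frac{K}{k\ln k}\ge v_n-v_z-\frac Kz . \tag{5}$$

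**Step 0: The algorithm is well defined.** Take $n_0$ so large that all counter increments are at most one. We show by induction that every arm has at least $s_n$ samples before cycle $n\ge n_0$. Let $z=e^{\sqrt{\ln n}}$, so that $v_z=v_n/2$.

If $z\le n_0-K$, the initial round robin commits to every arm in some cycle of $[z,n)$. Otherwise $\max\{z,n_0\}<z+K$. By (5), each counter then gains at least $v_n^{-1/2}(v_n/2-2K/z)\ge1$ over the cycles in $[\max\{z,n_0\},n)$, so every arm is audited there.

In both cases each arm has at least $(\ell/2)\sqrt{\ln n}\ge s_n$ samples. The numerical inequalities used here hold beyond a threshold that depends only on $K$ and the schedule. We take $n_0$ above that threshold.

From now on fix $i\ne i^*$ and put $\delta=\ln(1+\ell d_i)$.

**Step 1: The cost of the audits.** The rates $r_i(k)$ are functions of the table $(X_{j,s})$ alone, and this table is independent of $U$. Given the table, a cycle $k\equiv i$ with $k\ge n_0$ is therefore an audit with probability exactly $Kr_i(k)/(k\ln k)$.

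If $k$ is large and $|\hat\theta_{j,s_k}-\theta_j|\le s_k^{-1/3}$ for all $j$, then

$$r_i(k)=\frac{1+\eta_k}{\delta}\big(1+O(s_k^{-1/3})\big). \tag{6}$$

The complementary event has probability at most $2Ke^{-2s_k^{1/3}}=o(v_k^{-1/2})$, and $r_i(k)\le v_k^{1/2}$ always. Thus $\mathbb E[r_i(k)]\to1/\delta$. The expected total length of the audits of $i$ through cycle $n$ is

$$\sum_{n_0\le k\le n,\ k\equiv i}\frac{KL_k\,\mathbb E[r_i(k)]}{k\ln k}\sim\frac\ell\delta\ln n . \tag{7}$$

**Step 2: The audits supply enough samples.** By Result 3 and the Borel–Cantelli lemma, almost surely $|\hat\theta_{j,s}-\theta_j|\le s^{-1/3}$ for all $j$ and all large $s$. Fix such an outcome and let $n$ be large.

For $k<n$ with $v_k\ge v_n/2$, we have $\eta_k\ge\eta_n$ and $s_k^{-1/3}\le(\ln n)^{-1/18}=o(\eta_n)$. So (6) gives $r_i(k)\ge(1+\eta_n/2)/\delta$.

Put $\delta'=\delta/(1+\eta_n/3)$ and $j_n=\lfloor v_n/(2\delta')\rfloor$, and let $1\le j\le j_n$. By (5), over the cycles $k<n$ with $v_k\ge v_n-j\delta'$, the counter $A_i$ gains at least

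$$\frac{1+\eta_n/2}{\delta}\Big(j\delta'-Ke^{-\sqrt{\ln n}}\Big)\ge j .$$

The $j$-th most recent audit of $i$ therefore took place in a cycle $k$ with $\ln k\ge e^{-j\delta'}\ln n$. Adding the lengths of these audits,

$$S_i(n-1)\ge(1-\omega_n)\,\ell\ln n\cdot\frac{1-e^{-j_n\delta'}}{e^{\delta'}-1}.$$

Convexity gives $e^{\delta'}-1\le(\delta'/\delta)(e^\delta-1)=\ell d_i/(1+\eta_n/3)$. Also, both $\omega_n\le\eta_n^2$ and $e^{-j_n\delta'}=O((\ln n)^{-1/2})$ are $o(\eta_n)$. Hence almost surely, for all large $n$,

$$S_i(n-1)\ge\Big(1+\frac{\eta_n}4\Big)\frac{\ln n}{d_i}. \tag{8}$$

**Step 3: The index selects arm $i$ only finitely often.** Let $\epsilon_n=(\ln n)^{-1/4}$, and let $s$ be the sample size of $i$ when $J_n$ is chosen. By (8), almost surely for large $n$ we have $\hat\theta_{i,s}<\theta^*-\epsilon_n$ and

$$sD(\hat\theta_{i,s}\|\theta^*-\epsilon_n)\ge(1+\eta_n/4)(1-O(\epsilon_n))\ln n>f_n .$$

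The last inequality uses $\eta_n\ge1/v_n$. So the index of $i$ is eventually below $\theta^*-\epsilon_n$.

Let $V$ count the cycles $n\ge n_0$ in which the index of $i^*$ is below $\theta^*-\epsilon_n$. We bound $\mathbb E[V]$ as in [16, Chapter 10]. For $u\le x\le y$ we have

$$D(u\|y)\ge D(u\|x)+D(x\|y)\ge D(u\|x)+2(y-x)^2 .$$

In a cycle counted by $V$, some $s\ge1$ therefore satisfies $\hat\theta_{i^*,s}<\theta^*$ and $sD(\hat\theta_{i^*,s}\|\theta^*)\ge f_n+2s\epsilon_n^2$. By Result 3, this has probability at most

$$\sum_{s\ge1}e^{-f_n-2s\epsilon_n^2}\le\frac{e^{-f_n}}{2\epsilon_n^2}=\frac1{2n(\ln n)^{3/2}} .$$

Thus $\mathbb E[V]<\infty$. Almost surely, line 4 of the algorithm selects $i$ only finitely often.

**Step 4: Passing to expectations.** Let $Y_n$ be the total length of the commitments to $i$ made by line 4 through cycle $n$. By Step 3, $Y_n/\ln n\to0$ almost surely.

Let $\tau$ be the last $s$ with $\hat\theta_{i,s}>\theta_i+\Delta_i/3$, or zero if there is none. Result 3 gives $\mathbb E[\tau]<\infty$. Consider a cycle $k\le n$ with $\epsilon_k\le\Delta_i/3$ that is not counted by $V$. If line 4 selects $i$ in this cycle, the index of $i$ is at least $\theta^*-\Delta_i/3$. By Pinsker's inequality, its sample size is then at most $\max\{\tau,9f_n/(2\Delta_i^2)\}$. Therefore

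$$Y_n\le\tau+\frac{9f_n}{2\Delta_i^2}+(V+c_0)L_n$$

for a deterministic constant $c_0$. So $Y_n/\ln n$ is dominated by an integrable variable, and $\mathbb E[Y_n]=o(\ln n)$.

Experimentation and the cycles before $n_0$ also cost $o(\ln n)$. Multiplying (7) by $\Delta_i$ and summing over $i\ne i^*$ completes the proof. ∎

## F Proof of Corollary 1

Let $w(x)=1/(x\Pi(x))$ for $x\ge1$. This function is decreasing. It satisfies $\int_1^ew=1$ and $e^xw(e^x)=w(x)$. Consequently, for every fixed $c>1$,

$$\int_x^{e^x}w=1,\qquad\int_x^{x^c}w\le\frac{\ln c}{\Pi(\ln x)}\to0\quad(x\to\infty). \tag{9}$$

The function $\Pi$ is continuous. It has $o(\ln x)$ factors, each with logarithmic derivative at most $1/(x\ln x)$, so it is slowly varying. Its recursion then shows that $\ln y\sim c\ln x$ implies $\Pi(y)\sim c\,\Pi(x)$.

In each case we specify $q_k$ and set $G_n=\sum_{k\le n}L_kq_k$. The asymptotics below show that $G$ is a target and that $h_n\sim\ln n$. For every sufficiently large $C$, we therefore have $N_n<Ch_n$ eventually. Since $\liminf_n W_n(C)$ is nonincreasing in $C$, it suffices to show that $\sum_{k=m}^nq_k\to1$, where $m$ is the first index with $L_m\ge Ch_n$. By monotonicity, these sums differ from the corresponding integrals by $o(1)$.

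*Polylogarithmic lengths.* Take $q_1=q_2=1$ and $q_k=1/(\ln\alpha\cdot k\ln k\ln\ln k)$ for $k\ge3$. Then $G_n\sim L_n/(\alpha\ln\alpha\cdot\ln\ln n)$, and $\ln\ln n\sim\ln\ln T_n$. Since $\ln\ln m\sim\alpha^{-1}\ln\ln n$,

$$\sum_{k=m}^nq_k=\frac{\ln\ln\ln n-\ln\ln\ln m}{\ln\alpha}+o(1)\to1 .$$

*Polynomial lengths.* Take $q_k=w(k)$. Slow variation gives $G_n\sim L_n/(\alpha\Pi(n))$, and $\Pi(T_n)\sim(\alpha+1)\Pi(n)$. Here $m=\Theta((\ln n)^{1/\alpha})$, so (9) gives $\int_m^nw=\int_{\ln n}^nw+o(1)\to1$.

*Geometric lengths.* Take $q_k=w(k)/2$. The last terms dominate $G_n$, so $G_n\sim T_n/(2n\Pi(n))$. Also $\Pi(T_n)\sim\ln b\cdot n\Pi(n)$. Here $m=\Theta(\ln\ln n)$, so (9) gives $\int_m^nw=\int_{\ln\ln n}^nw+o(1)\to2$.

Thus $\rho=1$ in all three cases. The remaining assertions follow from Theorems 1 and 2. ∎

## G Proof of Proposition 1

Let arm 1 be optimal, and fix $0<\epsilon<\min\{a-1/2,\,1/2\}$. Almost surely $\hat\theta_{i,s}=\theta_i+o(s^{-1/2+\epsilon})$ for both arms. We work on this event.

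Both arms are selected infinitely often, since otherwise one index would diverge while the other stayed bounded. The arm $i$ played in cycle $n-1$ has at least $2^{n-1}$ samples. Its index in cycle $n$ is therefore $\theta_i+o(2^{-n(1/2-\epsilon)})$. It follows that arm 2 is eventually never selected twice in a row.

Let $\sigma<\sigma'$ be successive late cycles in which arm 2 is selected, and put $S=S_2(\sigma)\in[2^\sigma,2^{\sigma+1})$. Uniformly for $\sigma+2\le n\le\sigma'$, the index of arm 2 minus that of arm 1 equals

$$\sqrt{2\ln T_{n-1}/S}-\Delta+o(S^{-1/2+\epsilon}).$$

This is negative at $n=\sigma+2$, so $\sigma'\ge\sigma+3$. It is nonpositive at $n=\sigma'-1$ and nonnegative at $n=\sigma'$. Since $\ln T_{n-1}=n\ln2+O(1)$, we obtain

$$\sigma'=cS+o(S^{1/2+\epsilon}),\qquad c=\frac{\Delta^2}{2\ln2}.$$

The same relation for the preceding pair of selections gives $S-2^\sigma=S_2(\sigma-1)=O(\sigma)$. Almost surely, then, arm 2 is selected in infinitely many cycles of the deterministic set

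$$Q=\bigcup_{j\ge1}\big\{n\ge1:\ |n-c2^j|\le2^{j(1/2+\epsilon)}\big\}.$$

Since $a>1/2+\epsilon$, we have $\sum_{n\in Q}n^{-a}<\infty$. If $R_n=O(T_n/(\ln T_n)^a)$, then $\mathbb P(J_n=2)\le R_n/(\Delta L_n)=O(n^{-a})$. By the Borel–Cantelli lemma, arm 2 would be selected in only finitely many cycles of $Q$, a contradiction. ∎
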